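# Transpose-free Krylov methods with small storage for inconsistent systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Plemmons asked whether an iterative method can solve a least-squares problem without the transpose of the matrix. We show that, in exact arithmetic, a randomized Krylov method can do so with nearly linear storage and few matrix-vector products. Let the nonzero singular values of an $m\times n$ matrix be known to lie in $[1/\kappa,1]$. If the matrix has full column rank, then $n\varepsilon^{-1}\,\mathrm{polylog}(n\kappa/\varepsilon)$ products give, with high probability, a residual within a factor $1+\varepsilon$ of the minimum. For any shape and rank, $n\,2^{O(\sqrt{\log(\kappa/\varepsilon)})}\,\mathrm{polylog}(n)$ products give the minimal norm least-squares solution with relative error $\varepsilon$. The latter count is $n^{1+o(1)}$ when $\kappa/\varepsilon$ is polynomial in $n$, and order $n$ products are necessary even with unlimited storage. Both methods store $(m+n)\,\mathrm{polylog}(n\kappa/\varepsilon)$ numbers, including all random seeds. The auxiliary arithmetic is polynomial but large, and no claim of numerical stability is made.

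*AMS classification:* 65F10; 65F20; 68W20

*Keywords:* Krylov methods; Least squares; Transpose-free methods; Shifted systems

## 1. Introduction

Consider a possibly inconsistent linear system

$$Ax=b,\qquad A\in\mathbb C^{m\times n},\quad b\in\mathbb C^m, \tag{1.1}$$

whose matrix is available only through a routine that evaluates $v\mapsto Av$. We call one evaluation a *product*. Let $x^\dagger=A^\dagger b$ be the minimal norm least-squares solution, and let $r^\dagger=b-Ax^\dagger$.

Calvetti, Lewis and Reichel [3] record a question of Plemmons: can an iterative method find a least-squares solution without the transpose? They pad $A$ with zero columns and show that GMRES and range restricted GMRES succeed, provided that breakdown does not occur too early. This may take $n$ steps and $n$ stored vectors. With the same resources one could recover $A$ column by column and factor it. What remains of the question is whether the small storage of an iterative method can be retained.

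For square nonsingular systems it can. Wiedemann's method [18], like the transpose-free Lanczos methods, terminates in exact arithmetic after $O(n)$ products and stores $O(n)$ numbers. These methods do not minimize the residual, however, and the Faber–Manteuffel theorem [7] rules out the usual short recurrences for doing so.

For inconsistent systems, the known methods with linear storage are much slower. One can form $A^*r$ entry by entry from $n$ products. The CGLS method [2] then needs

$$O\bigl(n\min\{n,\ \kappa\log(\kappa/\varepsilon)\}\bigr) \tag{1.2}$$

products for relative error $\varepsilon$, where $\kappa$ is the condition number. The worst-case bound for accelerated coordinate descent [13] also grows like $n\kappa$, and that for the adjoint-free random descent of Lorenz, Schneppe and Tondji [14] grows like $n\kappa^2$. Sketching [17] needs only $n$ products, but stores order $n^2$ numbers. Thus, for $m=O(n)$ and $\kappa\ge n$, these approaches are quadratic either in products or in storage.

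The present paper removes both quadratic costs. Assume that the nonzero singular values of $A$ lie in $[1/\kappa,1]$, with $\kappa$ known. Let $0<\varepsilon,\delta\le1/2$, and put

$$H=2n\kappa/(\varepsilon\delta),\qquad \Lambda=\log H .$$

The following results hold with probability at least $1-\delta$, using storage for $O((m+n)\Lambda^2)$ numbers.

- If $A$ has full column rank, then $O(n\Lambda^9/\varepsilon)$ products give $\|b-Ax\|^2\le(1+\varepsilon)\|r^\dagger\|^2$ (Theorem 4.2).
- For any shape and rank, $n\Lambda^{O(1)}2^{O(\sqrt{\log(\kappa/\varepsilon)})}$ products give $\|x-x^\dagger\|\le\varepsilon\|x^\dagger\|$ (Theorem 5.2).

The factor $n$ cannot be removed. Dereziński, Epperly and Meyer [5, Theorem 1.2] show that, for large $n$, a randomized transpose-free method needs at least $n/2$ real products to halve the residual with probability $2/3$ for all real orthogonal matrices, whatever its storage. Halikias, Hochstenbach and Townsend [9] give related non-identifiability results for least squares.

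As in the termination theory of [3], arithmetic is exact and storage is counted in numbers. We do not exploit this by packing digits. Vectors that depend on the data undergo only products with $A$, linear combinations, inner products, and multiplications by random matrices independent of the data. The number of these inner products obeys the same bounds as the number of products. The random matrices are dense and are regenerated from seeds, so the total arithmetic exceeds that of a QR factorization.

**Example 1.1.** Let $A$ have full column rank, let $r^\dagger\ne0$, and let $S$ be an $n\times m$ complex Gaussian matrix. Wiedemann's method solves $SAx=Sb$ with $O(n)$ products, and the solution has expectation $x^\dagger$. However,

$$\mathbb P\bigl(\|A(x-x^\dagger)\|^2\le t\|r^\dagger\|^2\bigr)=\bigl(t/(1+t)\bigr)^n .$$

The squared error is therefore typically of order $n\|r^\dagger\|^2$. Averaging $n$ independent solutions would bring the cost back to order $n^2$.

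We average instead the solutions of about $n$ *shifted* systems $(SA+zT)y=Sb$, with $z$ on a grid in the complex plane. These solutions lie in one Krylov space, so their average costs no more products than a single solve. The main work is to show that their errors are almost uncorrelated, although they share the matrices $S$ and $T$.

Several ingredients are known. Krylov methods for $BAx=Bb$ are studied in [10], shift invariance is exploited in [8], and independent Gaussian sketches are averaged in [1]. Our correlation bound was suggested by the two-resolvent calculation of Chalker and Mehlig [4] for the Ginibre ensemble. Its proof uses the Efron–Stein decomposition as in [16]. The reduction of randomness by polynomial approximation follows the general approach of [6].

Section 2 describes the method, and Section 3 bounds the correlations. Section 4 applies these bounds to systems of full column rank. The minimal norm solution is treated in Section 5, and Section 6 lists what remains open.

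Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathcal R$ and $\mathcal N$ denote range and null space. A *Gaussian* matrix has independent standard complex normal entries. The letter $C$ denotes absolute constants. By decreasing $\delta$ by a constant factor, we may assume that $H$ exceeds any required absolute constant. For real data, taking the real part of the output increases neither the residual nor the error.

## 2. The averaged shifted Krylov method

In Sections 2–4, $A$ has full column rank. A *sketch* is a random matrix

$$\Gamma=[\,S\ \ T\,]=\begin{bmatrix}\Gamma_0\\ \Gamma_1\end{bmatrix},\qquad S\in\mathbb C^{n\times m},\quad T\in\mathbb C^{n\times n}.$$

The block $\Gamma_1$ has $d$ rows, is Gaussian, and is independent of $\Gamma_0$. The entries of $\Gamma_0$ are standard complex normal, and any $\ell$ of them are independent. We take $d$ and $\ell$ to be sufficiently large constant multiples of $\Lambda$ and $n\Lambda^2$, respectively. We assume $n>d$, since otherwise $A$ itself fits in the allowed storage.

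Only $\Gamma_1$ is stored. To generate $\Gamma_0$ we use a continuous variant of Joffe's construction [12]. Choose a prime $\wp>2n(m+n)$ and independent seeds $\xi_0,\dots,\xi_{2\ell-1}$, uniform on $[0,1]$. Put

$$\zeta_i=\sum_{j=0}^{2\ell-1}(i^j\bmod\wp)\,\xi_j \pmod 1,\qquad 1\le i\le 2n(m+n).$$

Any $2\ell$ rows of the integer coefficient matrix are linearly independent, because they are so modulo $\wp$. They define a surjective homomorphism of tori, so the corresponding $\zeta_i$ are independent and uniform. The entries of $\Gamma_0$ are taken to be $(-\log\zeta_{2i-1})^{1/2}\exp(2\pi\mathrm i\zeta_{2i})$. A sketch therefore occupies $O((m+n)\Lambda^2)$ numbers.

For a vector $r\in\mathbb C^m$ and a finite set $\mathcal Z\subset\mathbb C$, define

$$\hat y_z=(SA+zT)^{-1}Sr,\qquad \hat y(r,\mathcal Z)=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\hat y_z . \tag{2.1}$$

**Lemma 2.1.** *Assume that $T$ and all $SA+zT$, $z\in\mathcal Z$, are nonsingular. Then $\hat y(r,\mathcal Z)$ can be computed, with probability one, from at most $3n$ products and $O(n)$ inner products, using $O(m)$ storage in addition to the sketch.*

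**Proof.** Put $M=T^{-1}SA$ and $c=T^{-1}Sr$, so that $\hat y_z=(M+zI)^{-1}c$. Let $\chi$ be the monic polynomial of least degree with $\chi(M)c=0$. For a Gaussian vector $u$, it is almost surely the minimal recurrence polynomial of the sequence $u^*M^jc$. The Berlekamp–Massey algorithm [15] finds it from the first $2n$ terms in $O(n)$ storage, as in [18].

Since $\chi(-z)\neq0$ for $z\in\mathcal Z$, we have

$$\hat y(r,\mathcal Z)=\psi(M)c,\qquad \psi(\lambda)=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\frac{\chi(-z)-\chi(\lambda)}{(\lambda+z)\chi(-z)} .$$

The polynomial $\psi$ has degree less than $n$. Accumulate its coefficients one shift at a time, and evaluate $\psi(M)c$ by Horner's rule.

The minimal polynomial of $T$ is found once in the same way, from a Gaussian starting vector. It expresses $T^{-1}$ as a polynomial in $T$, so applying $T^{-1}$ requires $O(n)$ storage and no products with $A$. □

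We use the grids

$$\mathcal Z_\sigma=\Bigl\{\sigma\Bigl(\frac12+\frac{\alpha+\mathrm i\beta}{4p}\Bigr):\ \alpha,\beta=0,\dots,p-1\Bigr\},\qquad p=\lceil\sqrt n\,\rceil .$$

Their points satisfy $\sigma/2\le|z|\le\sigma$.

**Algorithm 2.2** (*Averaged shifted Krylov method*).

> Input: *a routine for $A$, the vector $b$, integers $L$ and $t$*;
>
> $x:=\hat y(b,\{0\})$;
>
> *for* $\sigma=2^{-L},2^{-L+1},\dots,1$ *do*
>
> $\qquad r:=b-Ax$;
>
> $\qquad$ *add to $x$ the mean of $t$ independent evaluations of* $\hat y(r,\mathcal Z_\sigma)$;
>
> *endfor*;
>
> Output: $x$.

Every evaluation of $\hat y$ uses a new sketch, which is then discarded.

We next derive a formula for the error. Define the quadratic forms

$$J_\sigma(r)=\min_y\bigl(\|r-Ay\|^2+\sigma^2\|y\|^2\bigr),\qquad J_\infty(r)=\|r\|^2 .$$

They are nondecreasing in $\sigma$. If $Av_j=a_ju_j$, $1\le j\le n$, is a singular value decomposition, then

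$$\|y\|_\sigma^2:=J_\sigma(Ay)=\sum_j\frac{\sigma^2a_j^2}{a_j^2+\sigma^2}\,|v_j^*y|^2 . \tag{2.2}$$

Fix $r$, and let $y_z$ and $r_z$ be the least-squares solution and residual of

$$A_zy=\begin{bmatrix}r\\0\end{bmatrix},\qquad A_z=\begin{bmatrix}A\\ zI\end{bmatrix}.$$

Then $\|r_z\|^2=J_{|z|}(r)$. Let $Q_z$ have the orthonormal columns $q_j(z)=A_zv_j/(a_j^2+|z|^2)^{1/2}$. If $r_z=0$, then $\hat y_z=y_z$. Otherwise put $\hat r_z=r_z/\|r_z\|$. Since $SA+zT=\Gamma A_z$,

$$A_z(\hat y_z-y_z)=\|r_z\|\,Q_ze_z,\qquad e_z=(\Gamma Q_z)^{-1}\Gamma\hat r_z . \tag{2.3}$$

Suppose that $\Gamma_0Q_z$ has full row rank, and let the $d$ columns of $N_z$ be an orthonormal basis of its null space. Put

$$\bar e_z=(\Gamma_0Q_z)^\dagger\Gamma_0\hat r_z,\qquad \omega_z^2=1+\|\bar e_z\|^2,\qquad U_z=[\,Q_z\ \ \hat r_z\,].$$

The columns of $O_z=[\,Q_zN_z\ \ (\hat r_z-Q_z\bar e_z)/\omega_z\,]$ form an orthonormal basis of $\mathcal R(U_z)\cap\mathcal N(\Gamma_0)$. Let $P_z=O_zO_z^*$ be the associated projection. The first $n-d$ equations for $e_z$ show that $e_z-\bar e_z\in\mathcal R(N_z)$. The last $d$ equations then give

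$$e_z=\bar e_z+\omega_zN_z\,\varphi(\Gamma_1O_z),\qquad \varphi([\,X\ \ g\,])=X^{-1}g . \tag{2.4}$$

Given $\Gamma_0$, the matrix $\Gamma_1O_z$ is Gaussian. The law of $\varphi$ is therefore unitarily invariant, and each component $\varphi_j$ is a ratio of independent standard complex normal variables. Hence

$$\mathbb E\varphi=0,\qquad \mathbb P(|\varphi_j|^2>\lambda)=1/(1+\lambda). \tag{2.5}$$

## 3. Correlation bounds for shifted systems

We measure the distance between two shifts by

$$\Delta(z,w)=\sum_j\bigl(1-|q_j(z)^*q_j(w)|^2\bigr)=\sum_j\frac{a_j^2|z-w|^2}{(a_j^2+|z|^2)(a_j^2+|w|^2)} . \tag{3.1}$$

Since $Q_z^*Q_w$ is diagonal, $\Delta(z,w)=n-\|Q_z^*Q_w\|_F^2$.

We need a standard consequence of the Hermite expansion [11, Chapter 4]. Let $X,X'$ be jointly normal standard vectors whose cross-covariance has norm $\varrho$. If $f$ and $g$ are square integrable, vector valued and of mean zero, then

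$$|\mathbb E\,f(X)^*g(X')|\le\varrho\,\bigl(\mathbb E\|f\|^2\,\mathbb E\|g\|^2\bigr)^{1/2}. \tag{3.2}$$

If $f$ and $g$ are also even, then $\varrho$ may be replaced by $\varrho^2$.

The first lemma compares a small change in all columns of a Gaussian matrix with the complete erasure of a few columns.

**Lemma 3.1.** *Let $(X_i,X_i')$, $i\in I$, and $(Y,Y')$ be finitely many independent pairs. Assume that $Y$ and $Y'$ have the same law, and that $X_i'=c_iX_i+(1-|c_i|^2)^{1/2}X_i''$ with $X_i,X_i''$ independent Gaussian vectors. For square integrable $f$ and $K\subset I$, put*

$$V_K(f)=\mathbb E\,\bigl|\mathbb E[f(X,Y)\mid Y,\ (X_i)_{i\notin K}]\bigr|^2 .$$

*Let $K$ contain each $i$ independently with probability $1-|c_i|$, and let $\eta=\sum_i(1-|c_i|)$. Then*

$$\bigl|\mathbb E f(X,Y)\overline{f(X',Y')}\bigr|\le\mathbb E\,V_K(f),\qquad \mathbb E\frac1{1+|K|}\le\min\{1,1/\eta\}.$$

**Proof.** Write the Efron–Stein decomposition $f=\sum_{J\subset I}f_J$. Here $f_J$ depends only on $Y$ and $(X_i)_{i\in J}$, and has mean zero in each of these $X_i$. Terms with different index sets are uncorrelated, also when one of them is evaluated at $(X',Y')$.

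By (3.2), conditional expectation from $X_i'$ to $X_i$ has norm at most $|c_i|$ on functions of mean zero. From $Y'$ to $Y$ it is a contraction. Taking tensor products gives

$$\bigl|\mathbb E f(X,Y)\overline{f(X',Y')}\bigr|\le\sum_J\Bigl(\prod_{i\in J}|c_i|\Bigr)\mathbb E|f_J|^2=\sum_J\mathbb P(J\cap K=\emptyset)\,\mathbb E|f_J|^2=\mathbb E\,V_K(f).$$

Finally, $\mathbb E(1+|K|)^{-1}=\int_0^1\mathbb E\lambda^{|K|}\,d\lambda\le\int_0^1e^{-\eta(1-\lambda)}\,d\lambda$. □

**Lemma 3.2.** *If $\Gamma$ is Gaussian, then $\mathbb E\bar e_z=0$ and, for every $j$,*

$$\bigl|\mathbb E\,(\bar e_z)_j\overline{(\bar e_w)_j}\bigr|\le\frac C{1+\Delta(z,w)} .$$

**Proof.** The mean vanishes because $\Gamma_0\hat r_z$ is independent of $\Gamma_0Q_z$.

For $1\le l\le n$, let $\Pi_l$ be the plane spanned by $(u_l,0)$ and $(0,v_l)$. Let $\Pi_0$ be spanned by $((I-AA^\dagger)r,0)$, and omit it if this vector is zero. These spaces are mutually orthogonal and do not depend on $z$. Choose unit vectors $q_l^\perp(z)\in\Pi_l$ orthogonal to $\mathcal R(Q_z)$. Then $\hat r_z=\sum_l\beta_l(z)q_l^\perp(z)$ with $\sum_l|\beta_l(z)|^2=1$, and

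$$(\bar e_z)_j=\sum_l\beta_l(z)F_l(z),\qquad F_l(z)=\bigl((\Gamma_0Q_z)^\dagger\Gamma_0q_l^\perp(z)\bigr)_j .$$

For $l\ne j$, multiply the restriction of $\Gamma$ to $\Pi_l$ by $-1$. This changes the sign of $F_l$ and preserves every other $F_{l'}$, at all shifts. Thus $F_l(z)$ and $F_{l'}(w)$ are uncorrelated for $l\ne l'$. By the Cauchy–Schwarz inequality, it suffices to bound $|\mathbb EF_l(z)\overline{F_l(w)}|$ for each $l$.

Apply Lemma 3.1 to the columns $\Gamma_0q_i(z)$ and $\Gamma_0q_i(w)$ with $i\notin\{j,l\}$. The remaining columns and the vector $\Gamma_0q_l^\perp$ make up $Y$ and $Y'$. By (3.1), $\eta\ge(\Delta(z,w)-2)/2$. It remains to show that

$$V_K(F_l)\le 2/(1+|K|). \tag{3.3}$$

For $K=\emptyset$, symmetry gives $\mathbb E|F_l|^2=n^{-1}\mathbb E\|(\Gamma_0Q_z)^\dagger\|_F^2=(n-d)/(nd)\le1$.

Let $k=|K|\ge1$. Split the square matrix $\Gamma Q_z$ into the columns $Z_2$ indexed by $K$ and the remaining columns $Z_1$. Write

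$$g:=\Gamma q_l^\perp(z)=Z_1\alpha_1+Z_2\alpha_2 .$$

By (2.4) and (2.5), with $q_l^\perp(z)$ in place of $\hat r_z$, the variable $F_l$ is the conditional mean, given $\Gamma_0$, of the entry of $\alpha_1$ that belongs to column $j$.

We have $\alpha_1=Z_1^\dagger g-Z_1^\dagger Z_2\alpha_2$. Given $Z_1$ and $g$, the integrable vector $\alpha_2$ depends only on $(I-Z_1Z_1^\dagger)Z_2$, which is independent of $Z_1^\dagger Z_2$. Hence $\mathbb E[\alpha_1\mid Z_1,g]=Z_1^\dagger g$. The tower property and Jensen's inequality give

$$V_K(F_l)\le\mathbb E|(Z_1^\dagger g)_j|^2=\mathbb E\bigl((Z_1^*Z_1)^{-1}\bigr)_{jj}=1/k .$$

The last equality holds because the squared distance from column $j$ to the span of the other $n-k-1$ columns has the gamma law with shape $k+1$. This proves (3.3). □

**Lemma 3.3.** *If $\Gamma$ is Gaussian, then $\mathbb E\operatorname{tr}(P_zP_w)\le Cd^3/(1+\Delta(z,w))$.*

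**Proof.** Put $D=n+1$ and $h=d+1$. Choose orthonormal bases $U,U'$ of $\mathcal R(U_z),\mathcal R(U_w)$ with $U^*U'=\operatorname{diag}(c_i)$, $0\le c_i\le1$. Since $\|U_z^*U_w\|_F^2\le\|Q_z^*Q_w\|_F^2+2$, we have $\sum_i(1-c_i)\ge(\Delta(z,w)-1)/2$. If $P(Z)$ denotes the orthogonal projection onto $\mathcal N(Z)$, then

$$\operatorname{tr}(P_zP_w)=\sum_{i,j}c_ic_j\,P(\Gamma_0U)_{ij}\,\overline{P(\Gamma_0U')_{ij}} .$$

Apply Lemma 3.1 to each entry. It then suffices to show, for a Gaussian $(D-h)\times D$ matrix $Z=[\,X\ \ Y\,]$ in which $Y$ has $k$ columns, that

$$\mathbb E\,\bigl\|\mathbb E[P(Z)\mid X]\bigr\|_F^2\le Ch^3/(1+k). \tag{3.4}$$

The left side is at most $h$ and is nonincreasing in $k$. We may therefore assume $2h\le k\le D/2$.

The law of $Y$ is invariant under unitary right multiplication. Thus $\mathbb E[P(Z)\mid X]$ is block diagonal, and its second block is a multiple of $I_k$ with trace at most $h$. This block contributes at most $h^2/k$.

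Let the $h$ columns of $N$ be an orthonormal basis of $\mathcal N((I-XX^\dagger)Y)$. Then $\mathcal N(Z)$ is the range of the matrix with blocks $-X^\dagger YN$ and $N$. Moreover, $X^\dagger YN=(X^*X)^{-1/2}G$, where $G$ is Gaussian and independent of $X$. The first diagonal block of $P(Z)$ is therefore bounded, in the semidefinite order, by the projection $\Omega$ onto $\mathcal R((X^*X)^{-1/2}G)$. Its contribution to (3.4) is at most $\mathbb E\operatorname{tr}(\Omega\Omega')$, where $\Omega'$ is formed from an independent copy $G'$ of $G$.

Take a QR factorization $[\,G\ \ G'\,]=OR$. Then

$$\Sigma:=[\,G\ \ G'\,]^*(X^*X)^{-1}[\,G\ \ G'\,]=R^*W^{-1}R,\qquad W=\bigl(O^*(X^*X)^{-1}O\bigr)^{-1}.$$

By the Schur complement formula, $W$ is a Wishart matrix of order $2h$ with $k+h$ degrees of freedom. Also $R^*R$ is Wishart with $D-k\ge k$ degrees of freedom. Hence

$$\vartheta:=\|W/(k+h)-I\|_F+\|R^*R/(D-k)-I\|_F\quad\text{satisfies}\quad\mathbb E\vartheta^2\le Ch^2/k .$$

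If $\vartheta\le1/10$, then a scalar multiple of $\Sigma$ is within $2\vartheta$ of $I$ in the Frobenius norm, and

$$\operatorname{tr}(\Omega\Omega')=\|\Sigma_{11}^{-1/2}\Sigma_{12}\Sigma_{22}^{-1/2}\|_F^2\le C\vartheta^2 .$$

Otherwise $\operatorname{tr}(\Omega\Omega')\le h\le100h\vartheta^2$. This proves (3.4). □

The next lemma transfers these bounds to the sketches of Section 2. We write $\mathbb E_{\rm G}$ for expectation when $\Gamma$ is Gaussian.

**Lemma 3.4.** *For each integer $c\ge1$ there is a constant $C_0$ such that the following holds if $C_0\Lambda\le d<n$ and $\ell\ge C_0n\Lambda^2$. Let $X_i=\Gamma_0U_i$, where the $U_i$ are at most $H^2$ fixed matrices, each with $n$ or $n+1$ orthonormal columns.*

*There is an event $\mathcal G$, determined by $\Gamma_0$ and of probability at least $1-H^{-c}$, on which all $X_i$ have full row rank and $\|X_i\|,\|X_i^\dagger\|\le H^{C_0}$. Moreover,*

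$$|\mathbb E[1_{\mathcal G}\Psi]-\mathbb E_{\rm G}\Psi|\le H^{-c}$$

*for every polynomial $\Psi$ of degree at most $c$ in the entries of the $X_i$, the $X_i^\dagger$ and their conjugates, whose coefficients have absolute sum at most $H^c$.*

**Proof.** Let $s=\lceil C_2n\Lambda^2\rceil$, and let $\pi$ be the Chebyshev polynomial of degree $s$ for the interval $[1/n,C_1s]$, normalized by $\pi(0)=1$. The constant $C_1$ is chosen first, depending on $c$, and $C_2$ is chosen last. Then $|\pi|\le1$ on $[0,C_1s]$, and

$$|\pi|\le2\exp\bigl(-2\sqrt{s/(C_1n)}\bigr)\quad\text{on }[1/n,C_1s].$$

By Markov's inequality for polynomials, $\tilde\pi(\lambda)=(1-\pi(\lambda))/\lambda$ is bounded by $2s$ on $[0,C_1s]$. For $\lambda>C_1s$, the bounds $1$ and $2s$ increase at most by the factor $(4\lambda/(C_1s))^s\le e^{4\lambda/C_1}$. For $X=X_i$, put $R=X^*\tilde\pi(XX^*)$.

Suppose first that $X$ is Gaussian. Gaussian concentration gives $\mathbb P(\|X\|^2>\lambda)\le e^{-\lambda/4}$ for $\lambda\ge C_1s$. For large $C_1$, this range contributes at most $e^{-s}$ to the moments of $R$ and $\pi(XX^*)$ below.

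Next, $\|X^\dagger\|_F^2=\sum_j1/\gamma_j$, where $\gamma_j$ is the squared distance from row $j$ to the span of the other rows. Each $\gamma_j$ has a gamma law with shape at least $d+1$. Thus $\mathbb E\gamma_j^{-c}\le1$, and $XX^*$ has an eigenvalue below $1/n$ with probability at most $n/(d+1)!$. It follows that

$$\mathbb E\|X\|_F^{2c},\ \ \mathbb E\|R\|_F^{2c},\ \ \mathbb E\|X^\dagger\|_F^{2c}\le H^{6c},\qquad \mathbb E\|\pi(XX^*)\|_F^2\le\theta . \tag{3.5}$$

Here $\theta$ can be made any prescribed power of $1/H$ by increasing $C_2$ and $d/\Lambda$.

Apart from the moment of $X^\dagger$, the quantities in (3.5) are expectations of polynomials of degree at most $4cs$ in the entries of $\Gamma_0$ and their conjugates. They are therefore the same for a sketch with $\ell\ge4cs$.

Let $\mathcal G$ be the event that $\|X_i\|_F,\|R_i\|_F\le H^{C_3}$ and $\|\pi(X_iX_i^*)\|_F\le\theta^{1/4}$ for all $i$. Under either law, it fails with probability at most $H^2(2H^{3-C_3}+\theta^{1/2})$. On $\mathcal G$, the matrix $X_iR_i=I-\pi(X_iX_i^*)$ is nonsingular, and

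$$X_i^\dagger=R_i(X_iR_i)^{-1},\qquad \|X_i^\dagger-R_i\|\le2\theta^{1/4}H^{C_3}. \tag{3.6}$$

Obtain $\tilde\Psi$ from $\Psi$ by replacing each $X_i^\dagger$ by $R_i$. Then $\tilde\Psi$ has the same mean under both laws. By (3.5) and Hölder's inequality, its $L^2$ norm is at most $H^{4c}$ under both laws, and so is that of $\Psi$ under the Gaussian law. Choose $C_3$ so large that, by the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes at most $H^{-c}/5$ to each of these three means when $\theta$ is small. Then choose $\theta$ so small that, by (3.6), $|\Psi-\tilde\Psi|\le H^{-c}/5$ on $\mathcal G$. □

## 4. The method for overdetermined systems

We now show that, in the norm (2.2), averaging over a grid replaces the factor $n$ of Example 1.1 by a power of $\Lambda$. Let $\bar y$ denote the mean of the vectors $y_z$, $z\in\mathcal Z_\sigma$.

**Proposition 4.1.** *Fix $r$ and $\sigma>0$. There is a random vector $\nu$ with*

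$$\|\mathbb E\nu\|_\sigma\le H^{-3}J_\sigma(r)^{1/2},\qquad \mathbb E\|\nu\|_\sigma^2\le C\Lambda^6J_\sigma(r),$$

*such that, with probability at least $1-H^{-4}$, Lemma 2.1 applies and $\hat y(r,\mathcal Z_\sigma)=\bar y+\nu$.*

**Proof.** We may assume $r\ne0$. Define

$$n_\sigma=\sum_j\frac{\sigma^2a_j^2}{(a_j^2+\sigma^2)^2}\le\frac n4,\qquad D_z=\operatorname{diag}\Bigl(\frac{\sigma a_j}{\sqrt{(a_j^2+\sigma^2)(a_j^2+|z|^2)}}\Bigr).$$

For $z,w\in\mathcal Z_\sigma$,

$$\|D_z\|\le1,\qquad\|D_z\|_F^2\le4n_\sigma,\qquad\|r_z\|^2\le J_\sigma(r),\qquad\Delta(z,w)\ge n_\sigma|z-w|^2/\sigma^2. \tag{4.1}$$

By (2.2) and (2.3), the coordinates of $\hat y_z-y_z$ in a fixed basis, orthonormal for $\|\cdot\|_\sigma$, are $\|r_z\|D_ze_z$.

Apply Lemma 3.4, with a large absolute constant $c$, to all $Q_z$ and $U_z$ and to the last $n$ columns of $I_{m+n}$. On $\mathcal G$, the matrices $T$ and $\Gamma Q_z$ are almost surely nonsingular, because $\Gamma_1$ is Gaussian.

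Let $\tilde\varphi$ equal $\varphi$ when $\|\varphi\|\le H^5$, and zero otherwise. This function is even and has mean zero. By (2.5), its covariance is a multiple of the identity not exceeding $C\Lambda I$, and it differs from $\varphi$ with probability at most $d^2H^{-10}$. Define $\nu$ to have the coordinates

$$\frac{1_{\mathcal G}}{p^2}\sum_{z\in\mathcal Z_\sigma}\|r_z\|\,(D_z\bar e_z+f_z),\qquad f_z=\omega_zD_zN_z\,\tilde\varphi(\Gamma_1O_z).$$

The probability statement follows from (2.4) and a union bound. Since $\mathbb E[f_z\mid\Gamma_0]=0$, the bound on $\mathbb E\nu$ follows from Lemmas 3.2 and 3.4. For the same reason, the second moment contains no cross terms between $\bar e_z$ and $f_w$.

Those two lemmas and (4.1) also give

$$\bigl|\mathbb E\,1_{\mathcal G}(D_z\bar e_z)^*D_w\bar e_w\bigr|\le\frac{Cn_\sigma}{1+\Delta(z,w)}+H^{-c}. \tag{4.2}$$

Given $\Gamma_0$, the cross-covariance of $\Gamma_1O_z$ and $\Gamma_1O_w$ has squared norm $\|O_z^*O_w\|^2\le\operatorname{tr}(P_zP_w)$. The even case of (3.2) yields

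$$\bigl|\mathbb E[f_z^*f_w\mid\Gamma_0]\bigr|\le C\Lambda(\mu_z+\mu_w)\operatorname{tr}(P_zP_w),\qquad\mu_z=\omega_z^2\|D_zN_z\|_F^2 . \tag{4.3}$$

We have $N_zN_z^*=I-(\Gamma_0Q_z)^\dagger\Gamma_0Q_z$ and $P_z=U_z(I-(\Gamma_0U_z)^\dagger\Gamma_0U_z)U_z^*$. Thus $\mu_z\operatorname{tr}(P_zP_w)$ is a polynomial covered by Lemma 3.4, and it suffices to bound its Gaussian mean.

For Gaussian $\Gamma$, the null spaces are uniformly distributed. Hence $\omega_z^{-2}=\|P_z\hat r_z\|^2$ has the law $\mathrm{Beta}(d+1,n-d)$, and each diagonal entry of $N_zN_z^*$ has the law $\mathrm{Beta}(d,n-d)$. The binomial formula for beta distribution functions gives

$$\mathbb P(\omega_z^2>n)\le e^{-d},\qquad\mathbb P\bigl((N_zN_z^*)_{jj}>8d/n\bigr)\le e^{-d}.$$

Therefore $\mu_z\le32dn_\sigma$, except on an event of probability at most $(n+1)e^{-d}$. On that event use $\mu_z\le4n_\sigma\omega_z^2$, $\mathbb E_{\rm G}\omega_z^4\le n^2$ and $\operatorname{tr}(P_zP_w)\le d+1$. By the Cauchy–Schwarz inequality its contribution is at most $n_\sigma/(1+n)$, since $d/\Lambda$ is large. As $\Delta\le n$, Lemma 3.3 and (4.3) now give

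$$\bigl|\mathbb E\,1_{\mathcal G}f_z^*f_w\bigr|\le\frac{C\Lambda d^4n_\sigma}{1+\Delta(z,w)}+C\Lambda H^{-c}. \tag{4.4}$$

It remains to sum over the grid. By (4.1),

$$\frac1{p^4}\sum_{z,w}\frac{n_\sigma}{1+\Delta(z,w)}\le\frac{n_\sigma}{p^2}+\sum_{0<\max(|\alpha|,|\beta|)<p}\frac{16}{\alpha^2+\beta^2}\le C\Lambda .$$

This step is the reason for using a two-dimensional set of shifts. Together with (4.2), (4.4) and $d=O(\Lambda)$, it proves the second moment bound. □

The norm $\|\cdot\|_\sigma$ discounts errors along singular vectors with $a_j\gg\sigma$. Algorithm 2.2 corrects these errors in later steps, which is why $\sigma$ increases.

**Theorem 4.2.** *Let $A\in\mathbb C^{m\times n}$ have full column rank, with singular values known to lie in $[1/\kappa,1]$. There are $L=O(\Lambda)$ and $t=O(\Lambda^7/\varepsilon)$ such that, in exact arithmetic, the output $x$ with the smallest residual among $O(\log(1/\delta))$ independent runs of Algorithm 2.2 satisfies*

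$$\|b-Ax\|^2\le(1+\varepsilon)\|r^\dagger\|^2$$

*with probability at least $1-\delta$. The computation uses $O(n\Lambda^9/\varepsilon)$ products with $A$, none with $A^*$, and storage for $O(m\Lambda^2)$ numbers.*

**Proof.** Consider the initial step. Use (2.3) and (2.4) with $z=0$, and the same truncation as above. With probability at least $1-H^{-4}$, they give $\|A(x-x^\dagger)\|\le H^C\|r^\dagger\|$. For $\sigma=2^{-L}$ and a suitable $L=O(\Lambda)$, it follows that

$$J_\sigma(b-Ax)\le\|r^\dagger\|^2+\sigma^2\|x-x^\dagger\|^2\le(1+\varepsilon/20)\|r^\dagger\|^2 . \tag{4.5}$$

For the analysis, modify the run as follows. Replace the initial vector by $x^\dagger$ if (4.5) fails, and replace each later $\hat y$ by the vector $\bar y+\nu$ of Proposition 4.1. There are at most $H^2$ sketches, so the modified and actual runs agree with probability at least $1-H^{-2}$.

Consider a step with parameter $\sigma$ and residual $r$. Put $\sigma'=2\sigma$ if $\sigma<1$, and $\sigma'=\infty$ if $\sigma=1$. By (2.2) and $\|A\|\le1$,

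$$J_{\sigma'}(Ay)\le4\|y\|_\sigma^2\quad\text{for all }y .$$

Every $y_z$ satisfies $\|r-Ay_z\|^2\le J_{|z|}(r)\le J_\sigma(r)$. By convexity,

$$J_{\sigma'}(r-A\bar y)\le\|r-A\bar y\|^2\le J_\sigma(r).$$

The new residual is $r'=r-A\bar y-A\bar\nu$, where $\bar\nu$ is the mean of $t$ conditionally independent copies of $\nu$. Separating mean and variance, we obtain

$$\mathbb E[J_{\sigma'}(r')\mid r]\le\bigl(J_\sigma(r)^{1/2}+2\|\mathbb E\nu\|_\sigma\bigr)^2+\frac4t\,\mathbb E\|\nu\|_\sigma^2\le\Bigl(1+5H^{-3}+\frac{C\Lambda^6}t\Bigr)J_\sigma(r).$$

Choose $t=O(\Lambda^7/\varepsilon)$ so that the product of the $L+1$ factors is at most $1+\varepsilon/20$. With (4.5), the output of the modified run satisfies $\mathbb E\|b-Ax\|^2\le(1+\varepsilon/5)\|r^\dagger\|^2$.

Apply Markov's inequality to the nonnegative variable $\|b-Ax\|^2-\|r^\dagger\|^2$. An actual run succeeds with probability at least $4/5-H^{-2}\ge3/4$. Independent repetition gives probability $1-\delta$, and runs that meet a division by zero are discarded. By Lemma 2.1, each run uses $O(nLt)$ products. □

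## 5. The minimal norm least-squares solution

We now allow $A$ to have any shape and rank, with $\|A\|\le1$. To avoid the factor $1/\varepsilon$, we use Theorem 4.2 only at moderate accuracy, within iterative refinement. The required residuals are available, since $A^*r$ can be formed from the $n$ products with the axis vectors, taken one at a time. For an integer $h\ge1$, put

$$\sigma_j=2^{-hj},\qquad G_j=A^*A+\sigma_j^2I,\qquad|g|_j=(g^*G_j^{-1}g)^{1/2},\qquad0\le j\le h .$$

Note that $|g|_{j-1}\le|g|_j\le\|g\|/\sigma_j$.

The equations $G_jy=g$ are the normal equations of

$$\begin{bmatrix}A\\ \sigma_jI\end{bmatrix}y=\begin{bmatrix}0\\ g/\sigma_j\end{bmatrix}.$$

The minimal residual of this system is at most $\|g\|/\sigma_j$. Divide the system by $\sqrt2$ and apply Theorem 4.2 with tolerance $2^{-4h}/64$. When it succeeds, it returns $y$ with

$$|g-G_jy|_j\le\frac{2^{-2h}}{8}\,\frac{\|g\|}{\sigma_j}. \tag{5.1}$$

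We call this computation an *inner solve*.

**Lemma 5.1.** *Given $g\in\mathbb C^n$, one can compute $y$ with*

$$\|g-G_jy\|\le\tfrac12\sigma_j|g|_j \tag{5.2}$$

*from $2^j-1$ successful inner solves and $O(2^jn)$ further products. The additional storage is $O(m+jn+n)$.*

**Proof.** For $j=0$ take $y=2g/3$. The spectrum of $G_0$ lies in $[1,2]$, so the residual is at most $\|g\|/3\le|g|_0/2$.

Let $j\ge1$. Apply the procedure for $j-1$ to any vector $f$, and call the result $v$. By (5.2), $\|v\|\le\frac32|f|_{j-1}/\sigma_{j-1}$. Therefore

$$\|f-G_jv\|\le\|f-G_{j-1}v\|+\sigma_{j-1}^2\|v\|\le2\sigma_{j-1}|f|_j . \tag{5.3}$$

Starting from $y=0$, make three corrections, each applied to the current residual $g-G_jy$. Use the procedure for $j-1$, then an inner solve with $G_j$, and then the procedure for $j-1$ again. By (5.3), (5.1) and (5.3), the successive residuals satisfy

$$\|g_1\|\le2\sigma_{j-1}|g|_j,\qquad|g_2|_j\le\tfrac14\,2^{-h}|g|_j,\qquad\|g_3\|\le\tfrac12\sigma_j|g|_j .$$

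The recursion has two branches and depth $j$. Each level retains a bounded number of vectors of length $n$. □

**Theorem 5.2.** *Let $A\in\mathbb C^{m\times n}$ have any shape and rank, with nonzero singular values known to lie in $[1/\kappa,1]$, and let $b\in\mathbb C^m$. In exact arithmetic, a randomized method computes $x$ with*

$$\|x-A^\dagger b\|\le\varepsilon\|A^\dagger b\|$$

*with probability at least $1-\delta$. It uses*

$$n\,\Lambda^{10}\,2^{O(\sqrt{\log(\kappa/\varepsilon)})}$$

*products with $A$, none with $A^*$, and storage for $O((m+n)\Lambda^2)$ numbers.*

**Proof.** Take $h=\lceil(\log_2(2\kappa/\varepsilon))^{1/2}\rceil$, so that $\sigma_h\kappa\le\varepsilon/2$. Form $g=A^*b$, and let $x_h=G_h^{-1}g$. The singular value decomposition gives

$$\|x_h-x^\dagger\|\le\sigma_h^2\kappa^2\|x^\dagger\|\le\tfrac\varepsilon2\|x^\dagger\|,\qquad|g|_h=\|G_h^{1/2}x_h\|\le\sqrt2\,\|x^\dagger\| .$$

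Start from $x=0$, and repeatedly correct $x$ by applying Lemma 5.1, with $j=h$, to $g-G_hx$. By (5.2), each correction at least halves $|g-G_hx|_h$. After $i$ corrections,

$$\|x-x_h\|\le|g-G_hx|_h/\sigma_h\le2^{h^2-i}\sqrt2\,\|x^\dagger\| .$$

Hence $i=O(h^2)=O(\Lambda)$ corrections suffice.

There are $O(2^h\Lambda)$ inner solves, and we divide the failure probability $\delta$ equally among them. For each of them, the logarithms of the condition number, the inverse tolerance and the inverse failure probability are $O(\Lambda)$. By Theorem 4.2, each uses $O(2^{4h}n\Lambda^9)$ products and $O((m+n)\Lambda^2)$ storage. The total number of products is $O(2^{5h}n\Lambda^{10})$. □

For fixed $\delta$, the count is $n^{1+o(1)}$ whenever $\log(\kappa/\varepsilon)=o(\log^2n)$. For example, if $m=2n$ and $\kappa=1/\varepsilon=n^{10}$, then (1.2) is of order $n^2$. Theorem 5.2 uses $n^{1+o(1)}$ products and stores $O(n\log^2n)$ numbers.

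## 6. Conclusion

In exact arithmetic, Plemmons' question has an affirmative answer even when storage is nearly linear. For polynomially bounded condition number and inverse tolerance, the minimal norm least-squares solution can be approximated with $n^{1+o(1)}$ products. By [5], no transpose-free method has a smaller exponent. In this sense, inconsistent systems are almost as cheap as consistent ones.

Three questions remain open.

- Lemma 2.1 relies on finite termination and should not be expected to be stable in floating-point arithmetic. We do not know whether a stable method can attain these bounds.
- Our proofs use dense sketches. An extension to fast transforms would be needed to make the auxiliary arithmetic small.
- We do not know whether the factor $2^{O(\sqrt{\log(\kappa/\varepsilon)})}$ can be replaced by a power of the logarithm.

## References

[1] B. Bartan, M. Pilanci, Distributed sketching methods for privacy preserving regression, arXiv:2002.06538, 2020.

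[2] Å. Björck, Numerical Methods for Least Squares Problems, SIAM, Philadelphia, PA, 1996.

[3] D. Calvetti, B. Lewis, L. Reichel, GMRES-type methods for inconsistent systems, Linear Algebra Appl. 316 (2000) 157–169.

[4] J.T. Chalker, B. Mehlig, Eigenvector statistics in non-Hermitian random matrix ensembles, Phys. Rev. Lett. 81 (1998) 3367–3370.

[5] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[6] I. Diakonikolas, P. Gopalan, R. Jaiswal, R.A. Servedio, E. Viola, Bounded independence fools halfspaces, SIAM J. Comput. 39 (2010) 3441–3462.

[7] V. Faber, T. Manteuffel, Necessary and sufficient conditions for the existence of a conjugate gradient method, SIAM J. Numer. Anal. 21 (1984) 352–362.

[8] A. Frommer, BiCGStab($\ell$) for families of shifted linear systems, Computing 70 (2003) 87–109.

[9] D. Halikias, M.E. Hochstenbach, A. Townsend, Transpose-free linear algebra, arXiv:2606.01335, 2026.

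[10] K. Hayami, J.-F. Yin, T. Ito, GMRES methods for least squares problems, SIAM J. Matrix Anal. Appl. 31 (2010) 2400–2430.

[11] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, Cambridge, 1997.

[12] A. Joffe, On a set of almost deterministic $k$-independent random variables, Ann. Probab. 2 (1974) 161–162.

[13] Y.T. Lee, A. Sidford, Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems, in: Proc. 54th IEEE Symposium on Foundations of Computer Science, 2013, pp. 147–156.

[14] D.A. Lorenz, F. Schneppe, L. Tondji, Linearly convergent adjoint free solution of least squares problems by random descent, Inverse Problems 39 (2023) 125019.

[15] J.L. Massey, Shift-register synthesis and BCH decoding, IEEE Trans. Inform. Theory 15 (1969) 122–127.

[16] E. Mossel, Gaussian bounds for noise correlation of functions, Geom. Funct. Anal. 19 (2010) 1713–1756.

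[17] T. Sarlós, Improved approximation algorithms for large matrices via random projections, in: Proc. 47th IEEE Symposium on Foundations of Computer Science, 2006, pp. 143–152.

[18] D.H. Wiedemann, Solving sparse linear equations over finite fields, IEEE Trans. Inform. Theory 32 (1986) 54–62.
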